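# Quasimonotonicity and the Limits of Finite-Element Equilibria in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

We study all conforming piecewise affine finite-element solutions of a smooth, uniformly Legendre–Hadamard elliptic system $\operatorname{div}\sigma(\nabla u)=0$ in dimension $n\ge3$, and not only the global minimizers of an energy. On regular meshes, Young measures generated by solutions with bounded gradients satisfy an averaged equation and a div–curl identity. For $C^1$ limits obeying a Slater-type condition, we prove that there is no further restriction, up to closure. A second-order version is obtained for local minimizers. For Lipschitz $\sigma$, strong quasimonotonicity with a matrix weight is proved to be necessary and sufficient for mesh-independent stability of affine states. It is also necessary and sufficient for convergence of solutions with bounded gradients on all regular meshes, if convergence is required to persist under small, possibly non-variational, perturbations of $\sigma$.

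*Keywords:* Vectorial variational problem, elliptic system, finite elements, Young measures, quasimonotonicity, locking.

*Mathematics Subject Classification:* 65N30, 49J45, 35J62, 74B20.

## 1. Introduction

Our starting point is the problem

$$\text{minimize}\quad \Phi(u)=\int_\Omega W(\nabla u)\,dx,\qquad u:\Omega\to\mathbb R^m\ \text{ prescribed on }\partial\Omega, \tag{P}$$

on a bounded polyhedral domain $\Omega\subset\mathbb R^n$, together with its Euler–Lagrange system

$$\operatorname{div}\sigma(\nabla u)=0. \tag{EL}$$

Here $\sigma=DW$, but fluxes without a potential are admitted as well. We write $\mathbb M=\mathbb R^{m\times n}$ and always suppose that $\sigma:\mathbb M\to\mathbb M$ is smooth and that, for some $\gamma>0$,

$$D\sigma(F)[a\otimes\xi]:(a\otimes\xi)\ge\gamma|a|^2|\xi|^2\qquad\text{for all }F,\ a,\ \xi. \tag{1.1}$$

For a face-to-face triangulation $\mathcal T$, let $U(\mathcal T)$ consist of the continuous element-wise affine maps into $\mathbb R^m$, and $U_0(\mathcal T)$ of those vanishing on the boundary. The discrete equations on a triangulation $\mathcal T_d$ of mesh size $d$ are

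$$u_d\in U(\mathcal T_d),\qquad \int_\Omega\sigma(\nabla u_d):\nabla v\,dx=0\quad\text{for all }v\in U_0(\mathcal T_d). \tag{EL$_d$}$$

Roubíček [16] discretized the Young-measure relaxation of problems like (P). He proved convergence of global discrete minimizers when the relaxed density is polyconvex, and he derived discrete optimality conditions. For a smooth polyconvex $W$, these reduce to (EL$_d$); see Remark 6.2. He also pointed out that the resulting programs are still nonconvex. A local solver therefore returns a solution of (EL$_d$), at best a local minimizer, and convergence theorems for global minimizers, such as those in [5, 7, 16], do not cover its output. We ask what such solutions converge to, and for which $\sigma$ they can be trusted.

Sufficient conditions have long been available. Near a smooth stable solution of (EL) there is a convergent branch of discrete solutions [4]. Global compactness of Galerkin approximations follows from monotonicity or from suitable forms of quasimonotonicity; see Zhang [19] and also [8, 11]. In the opposite direction, Müller and Šverák [12] and Székelyhidi [17] constructed special quasiconvex and polyconvex energies for which (EL) itself has wild solutions. For linear problems, Arendt, Chalendar and Eymard [1] characterized convergence on arbitrary abstract Galerkin spaces by essential coercivity. We know of no necessary and sufficient condition for nonlinear systems and actual finite-element spaces.

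We give such conditions for $n\ge3$. Theorem 2.2 shows that, under a Slater-type condition on a $C^1$ limit, the averaged equation and the div–curl identity of Murat and Tartar [13, 18] describe, up to closure, all gradient Young measures generated by exact discrete solutions on regular meshes. Theorem 2.3 shows that, for Lipschitz $\sigma$, a weighted form of quasimonotonicity is equivalent to stability of affine states and to convergence that is robust under perturbations of $\sigma$. In both results one direction follows familiar lines, and the converse is the new part.

The results are stated in Sect. 2. Their geometric basis is developed in Sect. 3: a simplex can be triangulated so that its finite-element space behaves like the span of finitely many almost arbitrarily prescribed functions. The mechanism is locking by nearly flat elements, which is known as a cause of poor convergence [2, 10, 14]. Using it to impose chosen constraints is similar in spirit to the high-contrast constructions of [3]. Sects. 4 and 5 prove the two theorems. Sect. 6 gives a polyconvex example and discusses the limitations.

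## 2. Young measures and limits of (EL$_d$)

Matrix norms are Euclidean. A sequence $\{\mathcal T_d\}$ with $d\to0$ is *regular* if every element $T$ contains a ball of radius $c\operatorname{diam}T$, with $c>0$ fixed. It is *quasi-uniform* if also $\operatorname{diam}T\ge cd$. Nodal interpolation is denoted by $\Pi_d$.

Let $\mathcal Y$ be the convex set of compactly supported probability measures $\mu$ on $\mathbb M$ with $\langle\mu,f\rangle\ge f(0)$ for every quasiconvex $f:\mathbb M\to\mathbb R$. Such measures have barycentre zero. The set $\mathcal Y$ contains the distribution $\mu[w]$ of $\nabla w$ for every Lipschitz map $w$ vanishing on the boundary of a bounded domain. It is preserved by splitting along rank-one lines and by the maps $X\mapsto BX$ with $B\in\mathbb R^{m\times m}$.

We use two results of Kinderlehrer and Pedregal [9].

- Every $\mu\in\mathcal Y$ is a weak* limit of measures $\mu[\varphi_k]$, where $\varphi_k\in C_c^\infty((0,1)^n;\mathbb R^m)$ have uniformly bounded gradients.
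- If $u_d\to u$ weakly* in $W^{1,\infty}$ and $\nabla u_d-\nabla u$ generates the Young measure $\mu=\{\mu_x\}$, then $\mu_x\in\mathcal Y$ a.e.

In the latter situation we call $(u,\mu)$ the *limit* of $\{u_d\}$. Every bounded sequence in $W^{1,\infty}$ has a subsequence with a limit.

For $A,H\in\mathbb M$, $B\in\mathbb R^{m\times m}$ and $\mu\in\mathcal Y$, put

$$\tau(A,\mu)=\int\sigma(A+X)\,\mu(dX),\qquad G(A,\mu)=\int\sigma(A+X)X^{\mathrm T}\,\mu(dX),$$

$$Q(A,\mu)[H,B]=\int D\sigma(A+X)[H+BX]:(H+BX)\,\mu(dX).$$

We also write $\operatorname{Cov}\mu=\int XX^{\mathrm T}\mu(dX)$ and $q(\mu)=\operatorname{tr}\operatorname{Cov}\mu$. The sets

$$\mathcal K(A)=\{(\tau,G)(A,\mu);\ \mu\in\mathcal Y\},\qquad \mathcal C(A)=\{G(A,\mu);\ \mu\in\mathcal Y\}$$

are convex. The relaxed equations are

$$\left.\begin{array}{l}\mu_x\in\mathcal Y\ \text{ a.e., with supports in a common ball},\\ \operatorname{div}\tau(\nabla u,\mu)=0\ \text{ in distributions},\\ G(\nabla u(x),\mu_x)=0\ \text{ a.e.}\end{array}\right\} \tag{REL}$$

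The associated second-order condition is

$$\int_\Omega Q(\nabla u,\mu_x)[\nabla v,B]\,dx\ge c_0\int_\Omega\big(|\nabla v|^2+|B|^2\big)\,dx \tag{2.1}$$

for all $v\in W_0^{1,2}(\Omega;\mathbb R^m)$ and $B\in L^2(\Omega;\mathbb R^{m\times m})$. Local minimality of $u_d$ always refers to $\Phi$ on $u_d+U_0(\mathcal T_d)$.

**Proposition 2.1.** *Let solutions $u_d$ of* (EL$_d$) *on a regular sequence of triangulations have the limit $(u,\mu)$. Then $(u,\mu)$ solves* (REL). *If $\sigma=DW$ and the $u_d$ are local minimizers, then* (2.1) *holds with $c_0=0$.*

**Proof.** Take smooth compactly supported $v$ and $B$, and put $v_d=\Pi_d(v+Bu_d)$. The second derivatives of $v+Bu_d$ on the elements are uniformly bounded, and $u_d\to u$ uniformly. Hence

$$\nabla v_d=\nabla(v+Bu)+B(\nabla u_d-\nabla u)+o(1)\quad\text{in }L^\infty.$$

Testing by $v_d$ gives in the limit $\int_\Omega(\tau:\nabla(v+Bu)+G:B)\,dx=0$. The choice $B=0$ shows that $\operatorname{div}\tau=0$. The first term then vanishes for every $B$, so $G=0$.

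For local minimizers, the second variation in the direction $v_d$ gives $\int_\Omega Q[\nabla(v+Bu),B]\,dx\ge0$. We conclude by density, first in $v$ and then in $B$. $\square$

For the converse, we require of $u\in C^1(\bar\Omega;\mathbb R^m)$ one of the following Slater-type conditions.

**(S1)** $\nabla u\equiv A$, and $0$ lies in the relative interior of $\mathcal C(A)$.

**(S2)** There is a divergence-free $\tau^\circ\in C(\bar\Omega;\mathbb M)$ with $(\tau^\circ(x),0)\in\operatorname{int}\mathcal K(\nabla u(x))$ for all $x\in\bar\Omega$.

Neither condition involves the Young measure that is to be generated.

**Theorem 2.2.** *Let $n\ge3$, let $u\in C^1(\bar\Omega;\mathbb R^m)$ satisfy* (S1) *or* (S2), *and let $(u,\mu)$ solve* (REL). *Let $h:\mathbb M\to\mathbb R^k$ be continuous and $\varepsilon>0$. Then there are a regular quasi-uniform sequence $\{\mathcal T_d\}$ and exact solutions $u_d$ of* (EL$_d$), *equal to $u$ at the boundary nodes, which have a limit $(u,\tilde\mu)$ with*

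$$|\langle\tilde\mu_x-\mu_x,h\rangle|\le\varepsilon\quad\text{for a.a. }x\in\Omega.$$

*If $\sigma=DW$ and* (2.1) *holds with some $c_0>0$, the $u_d$ can be chosen as strict local minimizers.*

We say that a property holds *robustly* if it holds for every smooth flux $\sigma'$ for which $\operatorname{Lip}(\sigma'-\sigma)$ is sufficiently small. In the next theorem, triangulations of all bounded polyhedral domains are admitted.

**Theorem 2.3.** *Let $n\ge3$ and $\Lambda=\operatorname{Lip}\sigma<\infty$. The following statements are equivalent.*

a) *There is $c>0$ such that every $A\in\mathbb M$ admits a matrix $M\in\mathbb R^{m\times m}$ with $|M|=1$ and*

$$\int\sigma(A+\nabla\varphi):M\nabla\varphi\,dx\ge c\int|\nabla\varphi|^2dx\quad\text{for all }\varphi\in C_c^\infty(\mathbb R^n;\mathbb R^m). \tag{2.2}$$

b) *There is $C$ such that, for every triangulation $\mathcal T$, every $A$ and every nonzero $w\in U_0(\mathcal T)$,*

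$$\|\nabla w\|_{L^2}\le C\sup_{0\ne v\in U_0(\mathcal T)}\frac{\int\sigma(A+\nabla w):\nabla v\,dx}{\|\nabla v\|_{L^2}}.$$

c) *Robustly, every discrete solution with affine boundary values is affine.*

d) *Robustly, every $W^{1,\infty}$-bounded sequence of discrete solutions on a regular sequence of triangulations is relatively compact in $W^{1,2}$.*

e) *Robustly, every weak\* cluster point of such a sequence is a weak solution of* (EL).

When $M$ is a positive multiple of the identity, (2.2) is the usual strong quasimonotonicity. For $m=1$ it follows from (1.1).

## 3. Triangulations with a prescribed effective space

In this section $n\ge3$, $E$ is an $n$-simplex, and $\Delta$ is a compact simplex of parameters. A *continuous family* of triangulations of $E$ has one combinatorial type, has nodes depending continuously on $t\in\Delta$, and has no nodes on $\partial E$ except the vertices of $E$. A *crease* is a jump of the gradient across a facet.

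We first approximate given functions by piecewise affine ones whose span is determined by the position of their creases.

**Lemma 3.1.** *Let $t\mapsto\varphi_t$ be continuous from $\Delta$ to $C^1(E;\mathbb R^m)$, with supports in a fixed compact subset of $\operatorname{int}E$. For every $\varepsilon>0$ there are a continuous family $\mathcal S_t$, a fixed set $\mathcal F$ of its interior facets, and maps $\psi_t\in U_0(\mathcal S_t)$ with nodal values continuous in $t$, such that $\|\nabla\psi_t-\nabla\varphi_t\|_{L^\infty}\le\varepsilon$ and the $m$ components of $\psi_t$ form a basis of*

$$V_t=\{v\in C(E);\ v\text{ is element-wise affine on }\mathcal S_t,\ v|_{\partial E}=0,\ v\text{ has no crease on }\mathcal F\}.$$

**Proof.** A *pyramid* is a function

$$\beta=\max\{0,\min(\ell_0,\dots,\ell_n)\},$$

where the $\ell_i$ are positive multiples of the barycentric coordinates of a simplex. Put $\ell_{n+1}=0$. Any two of the regions $\{\beta=\ell_i\}$ share one facet $f_{ij}$. Let $\Gamma(\beta)$ be the union of these facets. Locally, $\beta$ is convex across the outer facets $f_{i,n+1}$ and concave across the others.

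Finitely many pyramids are in *general position* if their facet hyperplanes are distinct, and if no $(n-2)$-plane lies in three of these hyperplanes unless all three belong to one pyramid. This can be achieved by arbitrarily small translations, applied to one pyramid after another.

*Step 1.* Let the pyramids $\beta_k$ be in general position and $\Gamma=\bigcup_k\Gamma(\beta_k)$. We claim that a continuous function $v$ which is locally affine outside $\Gamma$ has a unique representation

$$v=\text{affine}+\sum_kc_k\beta_k. \tag{3.1}$$

Consider a facet $f_{ij}$ of one pyramid $\beta$. At a generic point where it meets a hyperplane of another pyramid, only two hyperplanes are present. The four gradient jumps around their intersection sum to zero, and the two normals are independent. So the jump across $f_{ij}$ is the same on both sides of the intersection. The non-generic points form a set of dimension at most $n-3$, which does not disconnect $f_{ij}$. Thus the jump of $\nabla v$ on $f_{ij}$ is a constant vector $c_{ij}(\nabla\ell_i-\nabla\ell_j)$.

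At a generic point common to the regions $i,j,l$, exactly three facets meet. Their jumps sum to zero and their normals are pairwise independent, so $c_{ij}=c_{jl}=c_{li}$. Hence all the $c_{ij}$ equal one number $c$, and $v-c\beta$ has no crease on $\Gamma(\beta)$. Induction gives (3.1). The representation is unique because the hyperplanes are distinct.

*Step 2.* Fix a pyramid $\beta$ of integral one, supported so close to the origin that $\varphi_t*\beta$ is $C^1$-close to $\varphi_t$, uniformly in $t$. Cover the supports by a grid of cubes of side $r$, choose points $y_k,y_k'$ in the $k$-th cube, and take $C>\sup_t\|\varphi_t\|_{L^\infty}$. For the component $\varphi_t^i$, form

$$\sum_kr^n\big(\varphi_t^i(y_k)+C\big)\beta(\cdot-y_k)-\sum_kr^nC\,\beta(\cdot-y_k').$$

As $r\to0$, these sums converge to $\varphi_t^i*\beta$ in $W^{1,\infty}$, uniformly in $t$ and in the chosen points. Indeed, for every $x$, the cubes on which $\nabla\beta(x-\cdot)$ is not constant have total volume $O(r)$.

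We thus approximate each component by a sum $\sum a_k(t)\beta_k$ supported in $\operatorname{int}E$. The coefficients are continuous and never vanish, and each single summand has an arbitrarily small gradient. We use different points for different components and put all the pyramids in general position.

For each summand, select a facet across which it is convex. For every two consecutive summands of one component, add to that component a further pyramid, one of whose outer facets crosses both selected facets transversally at relative interior points. Such a pyramid exists on a thin simplex along a segment joining the two facets. Give it a small positive coefficient and translate it into general position. The summands of each component are now linked into a chain by crossings of convex creases.

*Step 3.* On each of these crossings choose a point $x_0$ lying on no third hyperplane. Surround these points by small disjoint balls, each meeting $\Gamma$ in just two full hyperplane sections. In such a ball, the two summands equal $s_+$ and $s'_+$ up to affine terms. Here $s,s'$ are affine functions which depend on $t$ only through positive factors.

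Fix a simplex $D$ inside the ball and in the quadrant $\{s,s'\ge0\}$, with two facets on $\{s=0\}$ and $\{s'=0\}$, both containing $x_0$. Let $\pi_D$ be the pyramid on $D$ with $\ell_0=s$ and $\ell_1=s'$, the other $\ell_j$ being fixed and of small gradient. Subtract $\pi_D$ from the component in question. This cancels its creases on the two distinguished facets of $D$.

Doing so at all chosen crossings defines $\psi_t$. The $\pi_D$ have small gradients and disjoint supports, so the approximation estimate can be kept. Let $\Gamma_t^*$ be the set $\Gamma\cup\bigcup_D\Gamma(\pi_D)$ with the relative interiors of the distinguished facets removed.

Suppose that $v$ is continuous and locally affine outside $\Gamma_t^*$. Inside $D$, the three-facet argument of Step 1 gives $c_D$ such that $v+c_D\pi_D$ is affine on $D$. This function is also affine on the rest of the open quadrant within the ball, which is connected. The two affine functions agree on the other $n-1\ge2$ facets of $D$, so they coincide. Step 1 now yields

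$$v=\text{affine}+\sum_kc_k\beta_k-\sum_Dc_D\pi_D.$$

If $D$ belongs to the crossing of the summands $k$ and $l$, the absence of creases on its distinguished facets means that

$$c_k/a_k(t)=c_D=c_l/a_l(t).$$

The ratio is therefore constant along each chain. So $v$ is an affine function plus a linear combination of $\psi_t^1,\dots,\psi_t^m$. These functions are independent, since they have creases on different hyperplanes.

*Step 4.* Let $E'\subset\operatorname{int}E$ be a homothetic copy of $E$ containing all supports in its interior. Cut $E'$ by the facet hyperplanes of all $\beta_k$ and all $D$, and triangulate the resulting complex. Inside each $D$, replace this triangulation by the cone from the apex of $\pi_D$ over the triangulation of $\partial D$. Only these apices depend on $t$, and they do so continuously.

The region between $\partial E$ and $\partial E'$ has the standard prism triangulation, whose elements are joins of a face of $E$ with a face of $E'$. Subdividing the latter faces as in $E'$ completes $\mathcal S_t$ without new nodes on $\partial E$.

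Let $\mathcal F$ consist of the interior facets not contained in $\Gamma_t^*$. Combinatorially, this set does not depend on $t$. Every $v\in V_t$ vanishes near $\partial E$ and, extended by zero, is locally affine outside $\Gamma_t^*$. Step 3 finishes the proof. $\square$

Next we enforce the absence of creases by nearly flat elements. A *nodal vector* assigns a real number to each node and vanishes at the vertices of $E$.

**Lemma 3.2.** *Given $\mathcal S_t$, $\mathcal F$ and $V_t$ as above, there are continuous families $\mathcal T_{t,\delta}$, $0<\delta\le\delta_0$, all of one combinatorial type. Their nodes, and the $\delta$-derivatives of the nodes, extend continuously to $\Delta\times[0,\delta_0]$. Moreover:*

a) *Each element $T$ is either solid, with positive volume at $\delta=0$, or flat, with $|T|=\delta\omega_T(t,\delta)$ for a continuous positive $\omega_T$.*

b) *On each element, every $v\in V_t$ is given by an affine function independent of $\delta$.*

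c) *Call a nodal vector compatible if, on each flat element, its entries are the values of an affine function at the nodes for $\delta=0$. The compatible vectors are exactly the vectors of values of the functions in $V_t$ at the nodes for $\delta=0$.*

**Proof.** First cone every element of $\mathcal S_t$ from its barycentre. All elements are solid, and a)–c) hold with $V_t$ replaced by the whole scalar finite-element space with zero boundary values. We reduce this space by two operations. Both preserve a)–c) for the current space, and both leave the boundary triangulation of the modified region unchanged.

*Bisection.* In a solid element, choose a point $e$ dividing an edge $[x,y]$ in a fixed ratio. Cone the element from $(1-\delta)e+\delta b$, where $b$ is its barycentre. This produces two solid and $n-1$ flat elements. Compatibility on the flat ones says exactly that the new nodal value is obtained by interpolation along $[x,y]$. The current space is unchanged.

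*Welding.* Let two solid elements share the facet $f=[a_1,\dots,a_n]$. In each of them, bisect successively the edges from the current apex over $f$ to $a_1,\dots,a_n$. This moves both apices as close as we wish to the barycentre of $f$. We may therefore suppose, uniformly in $t$ and small $\delta$, that the segment between the apices $b,b'$ meets $f$ at a point $z=\sum\alpha_ia_i$ with positive barycentric coordinates. Insert the node

$$e=\frac1\alpha\Big(\alpha_1a_1+(1-\delta)\alpha_2a_2+\delta\sum_{j\ge3}\alpha_ja_j\Big),$$

where $\alpha$ is the sum of the coefficients in the bracket. Then

$$z=\alpha e+\delta\alpha_2a_2+(1-\delta)\sum_{j\ge3}\alpha_ja_j. \tag{3.2}$$

Let $f_j$ be $f$ with $a_j$ replaced by $e$. For $j\ge2$, take as elements the joins of $f_j$ with $b$ and with $b'$. By (3.2), $z$ is interior to $f_1$ for $\delta>0$. We can thus divide the bipyramid over $f_1$ into the $n$ joins of $[b,b']$ with the facets of $f_1$.

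The displayed barycentric coordinates give the volumes. The flat elements are those over $f_j$ with $j\ge3$, together with $[b,b',e,a_3,\dots,a_n]$. All others are solid. Since $n\ge3$, flat elements of the first kind exist, and for a nodal vector $y$ they impose precisely

$$(\alpha_1+\alpha_2)\,y(e)=\alpha_1y(a_1)+\alpha_2y(a_2),$$

with coefficients taken at $\delta=0$. The last flat element then requires that interpolation along $[b,b']$ gives the value $\sum\alpha_iy(a_i)$ at $z$. Hence welding replaces the current space by its subspace of functions without a crease on $f$. These functions are affine on the whole bipyramid, so b) is preserved.

Now let $S\in\mathcal S_t$ have barycentre $z$. Choose two of its vertices $x,y$, and let $g$ be the face spanned by the others. Bisect $[z,x]$ in the element $[z,x,g]$, and $[z,y]$ in $[z,y,g]$. Weld the two resulting solid elements that share $[z,g]$. Every function in the current space is then affine on $S$. Moreover, the facets of $S$ belong to pairwise different solid elements inside $S$.

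After doing this in every $S$, we can weld across all facets in $\mathcal F$ independently. The space that remains is $V_t$. All new nodes are rational functions of $\delta$ and of the original nodes, with nonvanishing denominators, which gives the asserted continuity. $\square$

## 4. Construction of solutions to (EL$_d$)

The flat elements can carry any forces that do no work on $V_t$. As a result, all discrete equations inside $E$ reduce to the $m^2$ equations $G=0$.

**Proposition 4.1.** *Let $n\ge3$, let $E$ be an $n$-simplex, $\mathcal A\subset\mathbb M$ compact, $h:\mathcal A\times\mathbb M\to\mathbb R^k$ continuous, and $\eta>0$. Let $\mu_0,\dots,\mu_J\in\mathcal Y$, and put $\mu^t=\sum t_j\mu_j$ for $t$ in the standard simplex $\Delta$. There are a continuous family $\mathcal T_t$ and maps $w=w_{t,A}\in U_0(\mathcal T_t)$, with nodal values continuous on $\Delta\times\mathcal A$, such that*

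$$|\langle\mu[w]-\mu^t,h(A,\cdot)\rangle|\le\eta. \tag{4.1}$$

*Moreover, every $v\in U_0(\mathcal T_t)$ determines a matrix $B\in\mathbb R^{m\times m}$ such that*

$$\frac1{|E|}\int_E\sigma(A+\nabla w):\nabla v\,dx=B:G(A,\mu[w]),\qquad\|B\nabla w\|_{L^2}\le2\|\nabla v\|_{L^2}, \tag{4.2}$$

*and, for all $H\in\mathbb M$,*

$$\frac1{|E|}\int_ED\sigma(A+\nabla w)[H+\nabla v]:(H+\nabla v)\,dx\ge Q(A,\mu^t)[H,B]-\eta(|H|^2+|B|^2). \tag{4.3}$$

*The last inequality is strict if $v\ne Bw$.*

**Proof.** Include among the components of $h$ the coefficients of the integrand defining $Q$.

*Step 1.* Choose $\varphi_j\in C_c^\infty((0,1)^n;\mathbb R^m)$ such that the $h$-moments of $\mu[\varphi_j]$ are close to those of $\mu_j$, uniformly on $\mathcal A$. Fill almost all of $\operatorname{int}E$ by $N$ congruent cubes. Divide $[0,N]$ into consecutive intervals of lengths $Nt_j$, and let $s_{ij}(t)$ be the length of the part of the $j$-th interval lying in $[i-1,i]$. Along the diagonal of the $i$-th cube, place subcubes of relative sides

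$$\frac{s_{ij}(t)+\zeta}{1+(J+1)\zeta},\qquad j=0,\dots,J,$$

where $\zeta>0$. Put a copy of $\varphi_j$, rescaled so as to preserve its gradient, in the $j$-th subcube.

This defines a family $\varphi_t$ as in Lemma 3.1. All but at most $J$ cubes are almost filled by a single pattern. So, for a fine packing and small $\zeta$, the $h$-moments of $\mu[\varphi_t]$ are uniformly close to those of $\mu^t$. Lemma 3.1 then gives $\psi_t$ satisfying (4.1) with $\eta/2$. Take $\mathcal T_{t,\delta}$ from Lemma 3.2. The constants below may depend on these choices, but not on $t$, $A$ or small $\delta$.

*Step 2.* Let $Z_t$ be the orthogonal complement of the compatible vectors in the space of nodal vectors, and let $I_\delta$ denote interpolation on $\mathcal T_{t,\delta}$. The space $Z_t$ depends continuously on $t$. For small $\delta$,

$$U_0(\mathcal T_{t,\delta})=\{B\psi_t;\ B\in\mathbb R^{m\times m}\}\oplus I_\delta Z_t^m. \tag{4.4}$$

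The determinant of the edge matrix of a flat element $T$ has a simple zero at $\delta=0$. Thus the limiting nodes span a hyperplane, with a unit normal $\xi_T$, and the adjugate of the edge matrix has rank one. By Cramer's rule, $L_T(\delta)y=\delta\nabla I_\delta y|_T$ extends continuously to $\delta=0$, and

$$L_T(0)y=j_T(y)\otimes\xi_T.$$

Here $j_T(y)\in\mathbb R^m$ is linear in $y$, and it vanishes exactly when all components of $y$ are compatible on $T$. Consequently,

$$\sum_{T\text{ flat}}|j_T(y)|^2\ge c|y|^2\qquad\text{for }y\in Z_t^m. \tag{4.5}$$

We seek $w=\psi_t+\delta I_\delta z$, with $z\in Z_t^m$, such that

$$\int_E\sigma(A+\nabla w):\nabla I_\delta y\,dx=0\qquad\text{for all }y\in Z_t^m. \tag{4.6}$$

The matrices $F_T=A+\nabla\psi_t|_T$ do not depend on $\delta$, and the left-hand side equals

$$\sum_{T\text{ solid}}|T|\,\sigma(F_T+\delta\nabla I_\delta z):\nabla I_\delta y+\sum_{T\text{ flat}}\omega_T\,\sigma(F_T+L_T(\delta)z):L_T(\delta)y.$$

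This expression and its $z$-derivative extend continuously to $\delta=0$. There the first sum is independent of $z$, while the second is strongly monotone in $z$ by (1.1) and (4.5). So the limiting equation has a unique solution, at which the derivative is invertible.

By the implicit function theorem and compactness of $\Delta\times\mathcal A$, equation (4.6) has for small $\delta$ a bounded solution $z$, continuous in $(t,A)$. The gradients $\nabla w$ are bounded. They differ from $\nabla\psi_t$ by $O(\delta)$ outside a set of volume $O(\delta)$. Thus (4.1) holds, even with $3\eta/4$, for small $\delta$.

*Step 3.* By (4.4), and because $Bz\in Z_t^m$, each $v$ has a unique representation $v=Bw+v'$ with $v'=\delta I_\delta y$ and $y\in Z_t^m$. The identity in (4.2) follows from (4.6). Separating solid and flat elements, we obtain

$$\|\nabla v'\|_{L^1}\le C\delta|y|,\qquad\|\nabla v'\|_{L^2}^2\ge c\delta|y|^2,$$

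$$\int_ED\sigma(A+\nabla w)[\nabla v']:\nabla v'\,dx\ge c\delta|y|^2.$$

In the last estimate the solid elements contribute $O(\delta^2|y|^2)$, and the flat ones are controlled by (1.1) and (4.5).

Young's inequality now gives $\|\nabla v\|_{L^2}^2\ge\|B\nabla w\|_{L^2}^2-C\delta|B|^2$. The components of $\psi_t$ are independent, so $\|B\nabla w\|_{L^2}\ge c|B|$. This proves the inequality in (4.2) for small $\delta$. In the same way, the left-hand side of (4.3) is at least

$$Q(A,\mu[w])[H,B]-C\delta(|H|^2+|B|^2)+c'\delta|y|^2$$

with $c'>0$. Fixing a sufficiently small $\delta>0$ completes the proof. $\square$

Since $\delta$ is now fixed, rescaled copies of these triangulations have uniformly regular shapes. The averaging of centred measures in the next proof is taken from [16, Lemma 5.4].

**Proof of Theorem 2.2.** Linear maps carry relative interiors of convex sets onto the relative interiors of their images [15, Theorem 6.6]. So under (S1) there is a constant $\tau^\circ$ with $(\tau^\circ,0)$ in the relative interior of $\mathcal K(A)$. In that case, let $\mathcal L$ be the linear space parallel to the affine hull of $\mathcal K(A)$. Under (S2), let $\mathcal L=\mathbb M\times\mathbb R^{m\times m}$. Put $J=\dim\mathcal L$.

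*Step 1.* By continuity and compactness, there are $\rho>0$ and finitely many systems $(\mu_0,\dots,\mu_J)$ in $\mathcal Y$ with the following property. For each $x\in\bar\Omega$, one of the systems makes

$$p_j(x)=(\tau,G)(\nabla u(x),\mu_j)-(\tau^\circ(x),0),\qquad j=0,\dots,J,$$

the vertices of a simplex in $\mathcal L$ containing the closed $\rho$-ball about zero.

Let $\mathcal A$ be a compact neighbourhood of $\nabla u(\bar\Omega)$. Enlarge $h$ by the integrands defining $\tau$, $G$ and the coefficients of $Q$. The measures in $\mathcal Y$ supported in $\{|X|\le r\}$ form a weakly* compact set $\mathcal Y_r$. Choose $r$ so that it contains all $\mu_j$ and almost all $\mu_x$. Take $\theta\in(0,1)$ with $2\theta|h|\le\varepsilon$ on $\mathcal A\times\{|X|\le r\}$, and put $\eta=\min(\varepsilon,\theta\rho/3)$. Select a finite set of measures $\mu^*\in\mathcal Y_r$ which approximates the $h$-moments of every member of $\mathcal Y_r$ within $\eta$, uniformly on $\mathcal A$.

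Let $\mathcal S_d$ be the Freudenthal subdivisions [6] of a fixed triangulation of $\Omega$. They are regular and quasi-uniform, and their elements are translated and dilated copies of finitely many simplices. Apply Proposition 4.1 to each of these simplices and to each of the systems

$$\big((1-\theta)\mu^*+\theta\mu_j\big)_{j=0}^J.$$

This produces finitely many families, independent of $d$.

*Step 2.* For $E\in\mathcal S_d$, let $A_E$ be the gradient of the affine interpolant of $u$ on $E$. Uniformly, $A_E-\nabla u|_E\to0$. Put

$$\mu_E=\frac1{|E|}\int_E\mu_x\,dx,\qquad\tau_E=\frac1{|E|}\int_E\big((1-\theta)\tau(\nabla u,\mu_x)+\theta\tau^\circ\big)\,dx.$$

Choose $\mu^*$ approximating $\mu_E\in\mathcal Y_r$, and the system belonging to some point $x\in E$. Rescale the corresponding maps $w_{t,A_E}$ to $E$, preserving gradients, and consider

$$\Psi(t)=(\tau,G)(A_E,\mu[w_{t,A_E}])-(\tau_E,0).$$

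This is a continuous map from $\Delta$ into $\mathcal L$. Under (S1) this uses that $A_E=A$ and that both terms lie in the affine hull of $\mathcal K(A)$.

Let $p(t)=\theta\sum t_jp_j(x)$. By (4.1) and $G(\nabla u,\mu_x)=0$,

$$|\Psi(t)-p(t)|\le2\eta+o(1)\le\theta\rho$$

for small $d$, uniformly in $E$ and $t$. Brouwer's theorem, applied to $t\mapsto p^{-1}(p(t)-\Psi(t))$, gives a zero of $\Psi$. Denote the corresponding map by $w_E$. By (4.2), it solves all discrete equations inside $E$, and its mean stress is exactly $\tau_E$.

*Step 3.* No nodes have been added on the boundaries of the elements $E$. Their triangulations therefore fit together to form $\mathcal T_d$. The sequence is regular and quasi-uniform, because the shapes come from finitely many compact families. Define $u_d$ as the interpolant of $u$ on $\mathcal S_d$ plus $\sum_Ew_E$.

Every $v\in U_0(\mathcal T_d)$ has the form $v_0+\sum_Ev_E$, where $v_0\in U_0(\mathcal S_d)$ and $v_E$ vanishes outside $\operatorname{int}E$. Hence

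$$\int_\Omega\sigma(\nabla u_d):\nabla v\,dx=\sum_E|E|\,\tau_E:\nabla v_0=\int_\Omega\big((1-\theta)\tau+\theta\tau^\circ\big):\nabla v_0\,dx=0.$$

The gradients $\nabla u_d$ are bounded and $w_E=O(d)$, so $u_d\to u$ weakly* in $W^{1,\infty}$. The $h$-moments of $\mu[w_E]$ and $\mu_E$ differ by at most $3\varepsilon$. Along a subsequence having a limit, we obtain the asserted estimate with $3\varepsilon$, which suffices.

*Step 4.* Suppose that $\sigma=DW$ and $c_0>0$. We may assume $\varepsilon<c_0/4$. Let $B$ equal, on each $E$, the matrix determined by $v_E$. Both $B$ and $\nabla v_0$ are constant on $E$. Summing (4.3) and using (2.1), we get for small $d$

$$D^2\Phi(u_d)[v,v]\ge(c_0-4\varepsilon)\int_\Omega(|\nabla v_0|^2+|B|^2)\,dx.$$

If the right-hand side vanishes and $v\ne0$, then (4.3) is strict on some $E$. So the second variation is positive definite. $\square$

**Corollary 4.2.** *Let $n\ge3$, let $0\in\operatorname{int}\mathcal C(A)$, and let $\mathcal K(A)$ have nonempty interior. Then every $u\in C^1(\bar\Omega;\mathbb R^m)$ with $\|\nabla u-A\|_{L^\infty}$ sufficiently small is a weak\* limit of discrete solutions on a regular quasi-uniform sequence of triangulations, equal to $u$ at the boundary nodes.*

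**Proof.** By [15, Theorem 6.6], some point $(\tau^\circ,0)$ is interior to $\mathcal K(A)$. Surround it by a simplex with vertices $(\tau,G)(A,\mu_j)$. For $A'$ near $A$, it is still interior to the simplex with vertices $(\tau,G)(A',\mu_j)$, and its barycentric coordinates $t_j(A')$ are continuous. Thus (S2) holds, and $\mu_x=\sum t_j(\nabla u(x))\mu_j$ solves (REL). Theorem 2.2 applies. $\square$

## 5. Stability and convergence

In this section $\Lambda=\operatorname{Lip}\sigma<\infty$. Subtracting $\sigma(A)$ in the definition of $G$ shows that $|G(A,\mu)|\le\Lambda q(\mu)$. Statement a) of Theorem 2.3 is equivalent to

$$\exists c>0\ \ \forall A\in\mathbb M\ \ \forall\mu\in\mathcal Y:\qquad|G(A,\mu)|\ge c\,q(\mu). \tag{5.1}$$

Indeed, (2.2) extends by approximation to $M:G\ge cq$ on $\mathcal Y$. Conversely, the set $\{G(A,\mu)/q(\mu);\ q(\mu)>0\}$ is convex. Under (5.1), the point of least norm in its closure provides the direction of $M$.

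**Lemma 5.1.** *If* (5.1) *fails, there are smooth fluxes $\sigma'$ with $\operatorname{Lip}(\sigma'-\sigma)$ arbitrarily small, for which $0\in\operatorname{int}\mathcal C(A)$ and $\operatorname{int}\mathcal K(A)\ne\emptyset$ at some $A$.*

**Proof.** We perturb the flux three times. The symbols $\tau,G,\mathcal C,\mathcal K$ always refer to the current flux.

*Step 1: a nontrivial zero of $G$.* Given $\eta>0$, choose $1/m=\theta_1\ge\dots\ge\theta_{m+1}>0$ with $2\Lambda\sqrt{m\theta_{k+1}}\le\eta\theta_k/2$. There are $A$ and $\mu$ with $|G(A,\mu)|<\eta\theta_mq/2$, where $q=q(\mu)>0$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\operatorname{Cov}\mu/q$, and put $\lambda_{m+1}=0$. Take the first $k\ge1$ with $\lambda_{k+1}<\theta_{k+1}$. Then $\lambda_k\ge\theta_k$. Let $P$ be the orthogonal projection onto the span of the first $k$ eigenvectors, and let $\bar\mu$ be the image of $\mu$ under $X\mapsto PX$. By the Cauchy–Schwarz inequality,

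$$|G(A,\bar\mu)|\le|G(A,\mu)|+2\Lambda q\sqrt{m\lambda_{k+1}}\le\eta\lambda_kq.$$

Put $N_0=-G(A,\bar\mu)(\operatorname{Cov}\bar\mu)^+$, where $+$ denotes the pseudoinverse. Then $|N_0|\le\eta$. Since $G(A,\bar\mu)=G(A,\bar\mu)P$, adding $N_0F$ to $\sigma(F)$ makes $G(A,\bar\mu)=0$.

*Step 2: an oscillating perturbation.* Fix any $\mu\in\mathcal Y$, a rank-one matrix $R$ of norm one, and a smooth cut-off function $\chi$ equal to one near $\operatorname{supp}\mu$. Let $(S(\vartheta),N(\vartheta))$ be a smooth 1-periodic curve in $\mathbb M\times\mathbb R^{m\times m}$ whose convex hull is a neighbourhood of zero. Add to $\sigma(A+X)$ the term

$$\eta'\rho\,\chi(X)\big(S(\vartheta)+N(\vartheta)X\big),\qquad\vartheta=(R:X)/\rho.$$

Its Lipschitz constant is $O(\eta')$, uniformly for $0<\rho\le1$.

Given $\vartheta_0$, split each $X$, preserving its barycentre, between the two neighbouring points of the line $X+\mathbb RR$ at which $\vartheta\in\vartheta_0+\mathbb Z$. This turns $\mu$ into a measure $\mu_{\vartheta_0}\in\mathcal Y$, and it changes the integral of any fixed smooth function by $O(\rho^2)$. Hence, uniformly in $\vartheta_0$,

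$$(\tau,G)_{\rm new}(A,\mu_{\vartheta_0})=(\tau,G)_{\rm old}(A,\mu)+\eta'\rho\big(S(\vartheta_0),N(\vartheta_0)\operatorname{Cov}\mu\big)+O(\rho^2). \tag{5.2}$$

In each application, we first fix a small $\eta'$ and then take $\rho$ sufficiently small.

*Step 3: zero is interior to $\mathcal C(A)$.* Apply Step 2 to $\bar\mu$ with $PR=R$. The resulting measures are supported in $P\mathbb M$, so their values of $G$ lie in $\mathbb R^{m\times m}P$. By (5.2) and convexity, measures supported in $P\mathbb M$ realize a neighbourhood of zero in that space.

Suppose that $M:G(A,\cdot)\ge0$ on $\mathcal Y$. Then $M$ is orthogonal to $\mathbb R^{m\times m}P$. Take $\mu'\in\mathcal Y$ supported in $P\mathbb M$, and consider its image under $X\mapsto(I+sB)X$. The value of $G$ at this image is $Y_s(I+sB^{\mathrm T})$, where $Y_s=Y_sP$ and $Y_s\to G(A,\mu')$ as $s\to0$. Thus $s\,M:(Y_sB^{\mathrm T})\ge0$ for both signs of $s$, and so

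$$M:\big(G(A,\mu')B^{\mathrm T}\big)=0.$$

Since $P\ne0$, the matrices in brackets span $\mathbb R^{m\times m}$ as $\mu'$ and $B$ vary. Hence $M=0$, and the separation theorem gives $0\in\operatorname{int}\mathcal C(A)$.

*Step 4: full dimension.* The property just obtained is witnessed by finitely many measures, so it survives small perturbations. Apply Step 2 once more, to any $\mu$ with invertible covariance. By (5.2), $\mathcal K(A)$ then has nonempty interior. $\square$

**Proof of Theorem 2.3.** Assume a). Testing by $v=Mw$ gives b). Also, a) holds robustly, because a perturbation changes $G$ by at most $\operatorname{Lip}(\sigma'-\sigma)\,q$. Thus b) holds robustly, which gives c). By Proposition 2.1 and (5.1), every limit has $\mu_x=\delta_0$ a.e. This gives d), and d) implies e).

Assume b). Apply Proposition 4.1 to a single measure $\mu$, with $h$ containing the integrands of $G$ and $\operatorname{Cov}$. We have

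$$\|B\nabla w\|_{L^2}^2\ge|E|\,\lambda_{\min}(\operatorname{Cov}\mu[w])\,|B|^2.$$

Combining this with b) and (4.2), and letting $\eta\to0$, we obtain

$$q(\mu)\,\lambda_{\min}(\operatorname{Cov}\mu)\le4C^2|G(A,\mu)|^2. \tag{5.3}$$

Let $\nu_r\in\mathcal Y$ be uniformly distributed on the matrices $\pm re_i\otimes e_1$, $1\le i\le m$. Then $\operatorname{Cov}\nu_r=(r^2/m)I$ and $|G(A,\nu_r)|\le\Lambda r^2$. Applying (5.3) to $(\mu+\nu_r)/2$ yields

$$\frac r2\sqrt{q(\mu)/m}\le C\big(|G(A,\mu)|+\Lambda r^2\big).$$

The choice $r=\sqrt{q(\mu)/m}\,/(4C\Lambda)$ proves (5.1) with $c=1/(16mC^2\Lambda)$. So b) implies a).

Finally, suppose that a) fails. Take $\sigma'$ and $A$ from Lemma 5.1, with $\operatorname{Lip}(\sigma'-\sigma)$ as small as desired and less than $\gamma$. Let $u(x)=Ax+s\varphi(x)$ with $0\ne\varphi\in C_c^\infty(\Omega;\mathbb R^m)$. By ellipticity and Plancherel's theorem,

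$$\int_\Omega\sigma'(\nabla u):\nabla\varphi\,dx=s\int_\Omega D\sigma'(A)[\nabla\varphi]:\nabla\varphi\,dx+o(s)>0$$

for small $s>0$. So $u$ is not a weak solution. By Corollary 4.2 it is nevertheless a weak* limit of discrete solutions with the boundary values $Ax$. Thus c), d) and e) all fail. $\square$

## 6. An example and concluding remarks

The hypotheses of Theorem 2.2 are met by simple polyconvex energies, with no perturbation needed.

**Proposition 6.1.** *Let $m=n=3$, $\kappa>0$, $2\le p<4$, and $W(F)=W_0(F)+\frac\kappa2(\det F)^2$, where $W_0$ is smooth and, for positive $c,C$,*

$$|DW_0(F)|\le C(1+|F|)^{p-1},\qquad D^2W_0(F)[Y,Y]\ge c(1+|F|)^{p-2}|Y|^2.$$

*For every invertible $A$ we have $0\in\operatorname{int}\mathcal C(A)$. Moreover, some $\mu\in\mathcal Y\setminus\{\delta_0\}$ has $G(A,\mu)=0$ and $Q(A,\mu)$ positive definite.*

**Proof.** We describe the distribution of $F=A+X$. Split each row of $A$ equally between zero and twice its value. The resulting laminate has an atom at $F=0$. Divide that atom into nine equal parts, indexed by $(i,k)$.

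Write $e_{ik}=e_i\otimes e_k$, with indices modulo 3. For $S\in\mathbb M$ and large $R$, put $s_{ik}=R^{p-4}S_{ik}$. Split the part $(i,k)$ equally between $\pm s_{ik}e_{ik}$. Then split $s_{ik}e_{ik}$ equally among the four matrices

$$F=s_{ik}e_{ik}\pm Re_{i+1,k+1}\pm Re_{i+2,k+2}.$$

At these large atoms, $\det F=\pm R^{p-2}S_{ik}$ and $\operatorname{cof}F=\pm R^2e_{ik}+o(R^2)$, with the same sign. Since $(\operatorname{cof}F)F^{\mathrm T}=(\det F)I$, we get

$$R^{-p}G(A,\mu)=-c_1SA^{\mathrm T}+b_R(S)+o(1)\qquad(R\to\infty),$$

locally uniformly in $S$. Here $c_1>0$, and the contribution $b_R$ of $W_0$ has a bound independent of $R$ and $S$ as long as all $|s_{ik}|\le1$. Take first a large ball of matrices $S$ and then $R$ large. By Brouwer's theorem, $G$ attains every value near zero. Choose $S$ in this ball with $G=0$.

Put $H'=H-BA$, so that $H+BX=H'+BF$. At the large atoms, $D^2W_0$ contributes at least $cR^p|B|^2$ to $Q$. The terms $\kappa(\operatorname{cof}F:H'+\det F\operatorname{tr}B)^2$ contribute at least $cR^4|H'|^2-CR^{2p-4}|B|^2$. Multiplicativity of $\det$ and $\operatorname{cof}$ gives

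$$\big|\det F\ D^2\!\det(F)[H'+BF,H'+BF]\big|\le C\big(R^{2p-4}|B|^2+R^p|B||H'|+R^{p-1}|H'|^2\big).$$

The remaining atoms contribute $O(|B|^2+|H'|^2)$. As $p<4$, all possibly negative terms are $o(R^p|B|^2+R^4|H'|^2)$. So $Q$ is positive definite for large $R$. $\square$

For these energies and any invertible affine boundary data, Theorem 2.2 yields strict discrete local minimizers whose gradients keep oscillating as $d\to0$. This includes the frame-indifferent choice $W_0=(1+|F|^2)^{p/2}$.

For $W_0=|F|^2+\sum_{i,k}\cos F_{ik}$, Corollary 4.2 applies as well, so there are limits which do not solve (EL). To see that $\mathcal K(A)$ has interior points, suppose that $N:\tau+M:G$ is constant on $\mathcal Y$. Every matrix is an atom of a finite laminate with barycentre $A$. Splitting that atom shows that $DW(F):(N+M(F-A))$ is affine along rank-one lines, and hence a polynomial. The functions $1$ and $\sin F_{ik}$ are linearly independent over the polynomials, so $N=0$ and $M=0$.

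**Remark 6.2.** Let $W$ be smooth and polyconvex, and consider the scheme (RP$_d$) of [16] with Dirichlet conditions. Its maximum principle says that, on each element, the discrete Young measure is supported on maximizers of $\sum_s\lambda_s\cdot\operatorname{adj}_sF-W(F)$. By the constraints on the minors and Jensen's inequality, $\nabla u_d$ is then a maximizer too. Differentiating at this point turns the integral identity of [16, Proposition 4.1] into (EL$_d$). Conversely, polyconvexity supplies such multipliers for every solution of (EL$_d$). Jensen's inequality also shows that a local minimizer of $\Phi$, paired with the Dirac measures at its gradients, is a local minimizer of (RP$_d$).

For $3<p<4$, the growth assumptions of [16] can be met in Proposition 6.1. It suffices to replace the square of the determinant by a smooth convex function of linear growth which agrees with it near all the atoms used.

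**Remark 6.3.** The meshes in Theorem 2.2 depend on $\sigma$, on the target and on $\varepsilon$. They are not claimed to be nested. Their shape constant and the bound on $\nabla u_d$ are independent of $d$, but may be very large. The results thus determine what follows from shape regularity alone, and they make no assertion about a particular mesh sequence given in advance.

Three questions remain open. Both lemmas of Sect. 3 use $n\ge3$, and we do not know whether the theorems hold in the plane. Elements of higher degree are not treated. Finally, the perturbations in Lemma 5.1 need not have a potential, and we have not proved that the robustness in Theorem 2.3 can be restricted to perturbations of $W$. Theorem 2.2 and the equivalence of a) and b) involve no perturbation and apply to (P) as it stands.
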